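# MARGINAL LIKELIHOOD FOR THE LÉVY MEASURES OF A COMPLETELY RANDOM FAILURE RATE

Claude

*Autonomous unpublished manuscript*

When a failure rate is modelled as the sum of an increasing and a decreasing process with independent increments, the marginal density of the lifetimes gives a likelihood for the parameters of the two processes. This paper determines what that likelihood reveals when $n$ devices share one failure rate drawn from the model and the parameters lie in a compact box. For Ammann's example of two gamma processes, the likelihood is asymptotically a product of two Poisson and two gamma likelihoods. With uncensored data, its maximizer estimates three of the four parameters efficiently, with errors of orders $(\log n)^{-3/4}$, $(\log n)^{-1/2}$ and $(\log n)^{-1/4}$, and has a random limit in the fourth. For two generalized gamma processes with a common index $0<\sigma<1$ and a test of fixed duration, the posterior of $\sigma$ contracts at the rate $n^{-\sigma/(4+2\sigma)}$, which is locally minimax.

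Bayesian nonparametric estimation * completely random measure * empirical Bayes * local asymptotic normality

## 1. Introduction

Completely random measures are a standard source of priors for failure rates. Dykstra and Laud (1981) used a gamma process to obtain increasing failure rates. Ammann (1985) added a decreasing component by taking

$$h(t)=Y_1[0,t]+Y_2(t,\infty),\tag{1.1}$$

with $Y_1$ and $Y_2$ independent. The Lévy measures considered here are

$$\begin{aligned}Q_1(dv,dt)&=\alpha v^{-1-\sigma}e^{-v/\beta}\,dv\,dt,&&t\ge0,\\ Q_2(dv,dt)&=\lambda v^{-1-\sigma}e^{-v/\delta}\,dv\,dt,&&0\le t\le1.\end{aligned}\tag{1.2}$$

The case $\sigma=0$ is Ammann's worked example, and $0<\sigma<1$ gives generalized gamma measures (Brix (1999)). In his Section 4, Ammann points out that the marginal density of the lifetimes can serve as a likelihood for unknown parameters of $Q_1$ and $Q_2$. How much this likelihood can reveal does not seem to have been asked. The usual theory does not apply, since all devices share one realization of $h$ and the likelihood is a sum over all partitions of the observed failures.

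Lo and Weng (1989) and James (2005) developed the posterior calculus of such models, and De Blasi, Peccati and Prünster (2009) proved consistency for mixture failure rates with a fixed Lévy measure. Estimation of the prior is understood when its atoms appear in the data as ties. Korwar and Hollander (1973) showed that the total mass $a$ of a Dirichlet process can be estimated from the number of distinct observations; the information for $\log a$ is asymptotically $a\log n$. The index of a Pitman–Yor process can be estimated with error of order $n^{-\sigma/2}$ (Franssen and van der Vaart (2022), Koriyama, Matsuda and Komaki (2022)). Under (1.1) there are no ties, and atoms appear only as jumps of an unobserved function. In this respect the problem resembles that of a diffusion observed in noise, for which Gloter and Jacod (2001) found the rate $n^{-1/4}$.

The present paper answers the question for (1.2), assuming that $h$ is drawn from the model, that there are no covariates, and that the parameters lie in a compact box. For $\sigma=0$ and uncensored data, the maximum likelihood estimates of $\log\alpha$, $\log\beta$ and $\log\lambda$ are asymptotically independent, normal and efficient, with inverse variances

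$$\tfrac13(2\alpha/\beta)^{1/2}(\log n)^{3/2},\qquad(2\alpha/\beta)^{1/2}(\log n)^{1/2},\qquad\tfrac12\lambda\log n.$$

The estimate of $\delta$ has a random limit. If the test is stopped at a fixed time $\tau\ge1$, then $\beta$ can no longer be estimated consistently, and the information for $\log\alpha$ drops to $\frac12\alpha\tau\log n$. This is half of that in a direct sample from a Dirichlet process of total mass $\alpha\tau$.

In Section 2, the life test is shown to be more informative than one set of atoms and less informative than a slightly larger set. Such a comparison from both sides was used for diffusions by Gloter and Jacod. In Section 3, the resulting approximation is made uniform in the manner of Ibragimov and Has'minskii (1981), and the estimates are obtained. Section 4 gives matching upper and lower rates for $\sigma>0$ and a test of fixed duration. Each theorem is stated after the argument that proves it.

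## 2. Atoms that a life test can resolve

In this section and the next, $\sigma=0$. The parameter $\theta=(\alpha,\beta,\lambda,\delta)$ ranges over a compact box $\Theta\subset(0,\infty)^4$ that has the true value $\theta_0$ in its interior.

Given $h$, let $X_1,\dots,X_n$ be independent with failure rate $h$, and put $H(t)=\int_0^th$. The test is stopped at a fixed time $\tau\in[1,\infty]$, so the data are $Z=(X_1\wedge\tau,\dots,X_n\wedge\tau)$. Let $r(t)=\#\{i:X_i\ge t\}$ be the number at risk. Write $F_h$ for the conditional law of $Z$, $p_\theta$ for its marginal density, and $P_\theta$ for the joint law of $(Y_1,Y_2,Z)$. The subscript 0 refers to $\theta_0$. Positive constants $C,c$ may change from line to line but do not depend on $n$ or $\theta$, and $n$ is taken to be large.

Two standard facts about the total variation distance $\|\cdot\|$ will be used. The Hellinger affinity of two stopped lifetimes with failure rates $h,h'$ is $1-\frac12\int_0^\tau(\sqrt h-\sqrt{h'})^2e^{-(H+H')/2}dt$, and so

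$$\|F_h-F_{h'}\|^2\le n\int_0^\tau\frac{(h-h')^2}{h}\,e^{-(H+H')/2}\,dt.\tag{2.1}$$

Also, two Poisson processes with mean measures $Q,Q'$ have affinity $e^{-d^2/2}$ and distance at most $d$, where $d^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

Set $L=\log n$ and $m=\alpha_0\beta_0$. For $0<\kappa\le2$, define

$$T_\kappa=\tau\wedge(2\kappa L/m)^{1/2},\qquad\varepsilon_\kappa(t)=n^{-\kappa/2}e^{mt^2/4},\qquad D_\kappa=\{(v,t):t\le T_\kappa,\ v>\varepsilon_\kappa(t)\}.$$

On a logarithmic scale, $\varepsilon_1(t)^{-2}$ is the number at risk at time $t$. The sets $D_\kappa$ increase with $\kappa$, and

$$1\le T_\kappa\le C\sqrt L,\qquad\varepsilon_\kappa\le1\ \text{ on }[0,T_\kappa],\qquad\int_0^{T_\kappa}\varepsilon_\kappa(t)\,dt\to0.\tag{2.2}$$

(For $\tau=\infty$ the integral is at most $4/(mT_\kappa)$.) Let $N_{i,\kappa}$ and $S_{i,\kappa}$ be the number and total mass of the atoms of $Y_i$ in $D_\kappa$. The likelihood ratio of $\theta$ to $\theta_0$ based on these atoms is

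$$\Lambda_\kappa=\Big(\frac\alpha{\alpha_0}\Big)^{N_{1,\kappa}}\Big(\frac\lambda{\lambda_0}\Big)^{N_{2,\kappa}}\exp\Big\{\Big(\frac1{\beta_0}-\frac1\beta\Big)S_{1,\kappa}+\Big(\frac1{\delta_0}-\frac1\delta\Big)S_{2,\kappa}-\sum_{i=1}^2(Q_{i,\theta}-Q_{i,0})(D_\kappa)\Big\}.\tag{2.3}$$

Next put $T=T_1$ and $A=\int_0^T\log(1/\varepsilon_1)\,dt=\frac12(LT-mT^3/6)$, so that $A\asymp LT$. Define

$$I_1=\alpha_0A,\quad I_2=\alpha_0T,\quad I_3=\lambda_0L/2,\quad I_4=\lambda_0,\qquad u_i=\sqrt{I_i}\,\log(\theta_i/\theta_{0,i}).$$

A sequence $\theta=\theta_n$ in $\Theta$ is called local if $u$ stays bounded. Under $P_\theta$, along any local sequence,

$$\sup_{t\le T_2}|H(t)-mt^2/2|=o_P(L).\tag{2.4}$$

This is clear if $\tau<\infty$. If $\tau=\infty$, then $\alpha\beta\to m$, and (2.4) follows by integrating $E_\theta|h(t)-mt|\le C(1+\sqrt t)+|\alpha\beta-m|t$.

The first step is to compare the ratios $\Lambda_\kappa$ with one another. The calculations are written for $Y_1$; those for $Y_2$ are the same with $T$ replaced by 1. The ratio of the Lévy measures is $q=e^{a-bv}$, where $a=\log(\alpha/\alpha_0)$ and $b=\beta^{-1}-\beta_0^{-1}$. Thus $a^2\asymp u_1^2/(LT)$ and $b^2\asymp u_2^2/T$. If $s>0$ is small enough, then

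$$\{(\sqrt q-1)^2+q^{1+s}-1-(1+s)(q-1)\}\,Q_{1,0}(dv,dt)\le C(a^2v^{-1}+b^2v)e^{-cv}\,dv\,dt.$$

The integral of the right side over $D_\kappa$ is at most $C|u|^2$. Hence $E_0\Lambda_\kappa^{1+s}\le e^{C|u|^2}$, and $\Lambda_\kappa$ is uniformly integrable along local sequences.

For $\frac12\le\kappa<\kappa'\le2$, the set $D_{\kappa'}\setminus D_\kappa$ has two parts. One is a band just below $\varepsilon_\kappa$, of logarithmic height $(\kappa'-\kappa)L/2$. The other lies over an interval of length at most $C(\kappa'-\kappa)T$. By (2.2), the integral over this set is at most $C|u|^2(\kappa'-\kappa+o(1))$. Now $E_0|\Lambda_{\kappa'}-\Lambda_\kappa|$ is twice the distance between the two laws of the atoms in this set. Therefore, along a local sequence,

$$\limsup_nE_0|\Lambda_\kappa-\Lambda_1|\le C|\kappa-1|^{1/2},\qquad\tfrac12\le\kappa\le2,\tag{2.5}$$

where $C$ does not depend on $\kappa$.

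For a bound in the other direction, note that $(\sqrt q-1)^2\ge c(a-bv)^2$ for $v\le1$. If $t\le T_\kappa/2$, then $\varepsilon_\kappa(t)\le n^{-3\kappa/8}$, and so

$$\int_{\varepsilon_\kappa(t)}^1(a-bv)^2\,\frac{dv}v\ge\frac{3\kappa L}8a^2-2|ab|+\frac{b^2}4\ge c(La^2+b^2).$$

Integration over $t$ gives, for each fixed $\kappa$,

$$E_0\Lambda_\kappa^{1/2}\le e^{-c|u|^2},\qquad\theta\in\Theta.\tag{2.6}$$

It is shown next that the data determine $\Lambda_\kappa$ when $\kappa<1$. Put $\rho=(1-\kappa)/2$, and let $G_\kappa$ be the event that $H(t)\le mt^2/2+\rho L$ for all $t\le T_\kappa$. Divide $[0,T_\kappa]$ into $J=\lceil e^{\sqrt L}\rceil$ equal cells. The first and last subintervals of length $T_\kappa/J^2$ in a cell will be called its ends. An atom located in $[0,T_\kappa]$ is called large if its mass exceeds $n^{-2}$. Consider the following conditions:

(a) no cell contains two large atoms, and no end contains one;

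(b) the other atoms in $[0,T_\kappa]$ have total mass at most $1/n$;

(c) no atom $(v,t)$ with $t\le T_\kappa$ satisfies $|v/\varepsilon_\kappa(t)-1|\le J^{-1/2}$.

Large atoms occur at rate at most $CL$. Under every $P_\theta$, the three conditions therefore fail with probabilities at most $CL^3/J$, $C\sqrt L/n$ and $C\sqrt{L/J}$, respectively.

Given $h$, the count $r(t)$ is binomial with mean $ne^{-H(t)}$. On $G_\kappa$ this mean is at least $n^\rho\varepsilon_\kappa(t)^{-2}$. By Chebyshev's inequality, except with conditional probability $4/J$,

$$|\log(n/r(t))-H(t)|\le2Jn^{-\rho/2}\varepsilon_\kappa(t)$$

at both endpoints of every end. Estimate the mean of $h$ over each end by the difference quotient of $\log(n/r)$. Let $\hat v_j$ be the estimate for the right end of cell $j$ minus that for its left end.

Let $e_j$ be the value of $\varepsilon_\kappa$ at the start of cell $j$. Across the cell, $\varepsilon_\kappa$ changes by a factor $1+O(L/J)$. Since $J=n^{o(1)}$, conditions (a) and (b) show that $\hat v_j$ is within $n^{-\rho/4}e_j$ of $v$, $-v$ or 0, according as the cell contains a large atom of $Y_1$ of mass $v$, such an atom of $Y_2$, or neither. By (c), the cell contains an atom of $Y_1$ in $D_\kappa$ exactly when $\hat v_j>e_j$, and one of $Y_2$ exactly when $\hat v_j<-e_j$. Counting and summing these $|\hat v_j|$ gives $N_{i,\kappa}$ exactly and $S_{i,\kappa}$ to within $Jn^{-\rho/4}$. Substitution into (2.3) defines a statistic $\hat\Lambda_\kappa$.

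**Theorem 2.1.** *If $0<\kappa<1$, then $\sup_\Theta|\log\hat\Lambda_\kappa-\log\Lambda_\kappa|\le1/L$ outside an event whose $P_\theta$-probability is at most $P_\theta(G_\kappa^c)+Ce^{-c\sqrt L}$, for every $\theta\in\Theta$.*

Conversely, atoms outside $D_\kappa$ have no effect on the data when $\kappa>1$. Let $\tilde h$ be the failure rate built from the atoms in $D_\kappa$ alone, infinite lifetimes being allowed, and put $g=h-\tilde h\ge0$. For $t\le T_\kappa$, the atoms that contribute to $g(t)$ lie in $[0,t\vee1]$ and have masses at most $C\varepsilon_\kappa(t)$. Hence

$$E_\theta g(t)^2\le CL\,\varepsilon_\kappa(t)^2,\qquad E_\theta\int_0^{T_\kappa}g\,dt=o(L).$$

Now put $\rho=(\kappa-1)/2$ and take a local sequence. By (2.4), with probability tending to one,

$$ne^{-H(t)}\le ne^{-\tilde H(t)}\le n^{-\rho}\varepsilon_\kappa(t)^{-2},\qquad t\le T_\kappa.$$

Also $\inf h\ge Y_1[0,\frac12]\wedge Y_2(\frac12,1]\ge1/L$ with probability tending to one. On these events, (2.1) bounds the squared distance between the two tests, both stopped at $T_\kappa$, by $Ln^{-\rho}\int_0^{T_\kappa}g^2\varepsilon_\kappa^{-2}dt$. This has mean $O(L^{5/2}n^{-\rho})$. If $T_\kappa<\tau$, then $\varepsilon_\kappa(T_\kappa)=1$, and under either failure rate the probability that some device outlives $T_\kappa$ is at most $n^{-\rho}$.

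**Theorem 2.2.** *If $1<\kappa\le2$, then $E_\theta\|F_h-F_{\tilde h}\|\to0$ along every local sequence.*

These results can now be combined. Write $R(u)=p_\theta(Z)/p_{\theta_0}(Z)$, and fix a local sequence. For $\kappa<1$, (2.4) gives $P_0(G_\kappa)\to1$. Theorem 2.1 and uniform integrability then yield

$$E_0|\Lambda_\kappa-E_0(\Lambda_\kappa\mid Z)|\to0.$$

For $\kappa>1$, apply Theorem 2.2 under $\theta$ and then under $\theta_0$, using uniform integrability again. Uniformly over measurable sets $B$,

$$P_\theta(Z\in B)=E_\theta F_{\tilde h}(B)+o(1)=E_0\Lambda_\kappa F_{\tilde h}(B)+o(1)=E_0\Lambda_\kappa F_h(B)+o(1).$$

Hence $E_0|R-E_0(\Lambda_\kappa\mid Z)|\to0$. Letting $\kappa\to1$ from each side and using (2.5) gives the following.

**Theorem 2.3.** *Along every local sequence, $E_0|R-\Lambda_1|\to0$.*

## 3. The likelihood for gamma processes

This section turns Theorem 2.3 into an approximation of the whole likelihood function. Put $N_i=N_{i,1}$, and define

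$$p^*_\theta=\alpha^{N_1}e^{-\alpha A}\cdot\beta^{-\alpha_0T}e^{-Y_1[0,T]/\beta}\cdot\lambda^{N_2}e^{-\lambda L/2}\cdot\delta^{-\lambda_0}e^{-h(0)/\delta},\qquad R^*(u)=p^*_\theta/p^*_{\theta_0}.\tag{3.1}$$

Let $\gamma$ be Euler's constant. Since $\int_x^\infty v^{-1}e^{-v}dv=-\log x-\gamma+O(x)$, (2.2) gives

$$Q_{1,\theta}(D_1)=\alpha\{A+T(\log\beta-\gamma)\}+o(1),\qquad Q_{2,\theta}(D_1)=\lambda\{L/2-m/12+\log\delta-\gamma\}+o(1).$$

It also gives $S_{1,1}=Y_1[0,T]+o_P(1)$ and $S_{2,1}=h(0)+o_P(1)$. Along a local sequence, $(\alpha-\alpha_0)T\to0$ and $\lambda\to\lambda_0$. Thus (2.3) and Theorem 2.3 imply

$$R-R^*\to0\quad\text{in }P_0\text{-probability along every local sequence.}\tag{3.2}$$

Next standardize the four statistics in (3.1) by setting

$$\xi_1=\frac{N_1-I_1}{\sqrt{I_1}},\quad\xi_2=\frac{Y_1[0,T]/\beta_0-I_2}{\sqrt{I_2}},\quad\xi_3=\frac{N_2-I_3}{\sqrt{I_3}},\quad\xi_4=\frac{h(0)/\delta_0-I_4}{\sqrt{I_4}}.$$

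These are bounded in probability. The variables $\xi_1$ and $\xi_3$ are asymptotically standard normal, as is $\xi_2$ when $\tau=\infty$. All four are asymptotically independent. Indeed, in $[0,T]$ the atoms of $Y_1$ heavier than $1/L$ number $O_P(T\log L)=o_P(\sqrt{I_1})$, while the lighter ones are independent of them and have total mass $O_P(T/L)$. The same argument applies to $Y_2$.

With $\psi(x)=e^x-1-x$ and $x_i=u_i/\sqrt{I_i}$,

$$\log R^*=\sum_{i=1,3}\{u_i\xi_i-I_i\psi(x_i)\}+\sum_{i=2,4}\{\sqrt{I_i}(1-e^{-x_i})\xi_i-I_i\psi(-x_i)\}.\tag{3.3}$$

Let $U$ be the box of values of $u$ that corresponds to $\Theta$. The $x_i$ are bounded on $U$, so

$$\log R^*\le C|u||\xi|-c|u|^2,\qquad|\nabla\log R^*|\le C(|\xi|+|u|).\tag{3.4}$$

Two bounds are needed to obtain similar control of $R$. The first is that, for every $k$,

$$E_\theta|\nabla_u\log p_\theta(Z)|^k\le C_k,\qquad\theta\in\Theta.\tag{3.5}$$

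To prove it, let $f_1(t)=\sum_i(z_i-t)^+$ and $f_2(t)=\sum_i(z_i\wedge t)$, and put

$$B_1=\int_0^\infty\log(1+\beta f_1)\,dt,\qquad B_2=\int_0^1\log(1+\delta f_2)\,dt.$$

The calculation that leads to Theorem 2.2 of Ammann (1985) gives

$$p_\theta(z)=e^{-\alpha B_1-\lambda B_2}\sum_\pi\prod_{g\in\pi}(|g|-1)!\,\Big\{\alpha\int_0^{\min g}\frac{dt}{(\beta^{-1}+f_1)^{|g|}}+\lambda\int_{1\wedge\max g}^1\frac{dt}{(\delta^{-1}+f_2)^{|g|}}\Big\},\tag{3.6}$$

where $\pi$ runs over the partitions of the uncensored observations into groups $g$. In particular, $p_\theta$ is positive and smooth in $\theta$.

Let $Z^*$ be the largest observation. Since $H(t)\ge(t/2)Y_1[0,t/2]$, a Chernoff bound gives $P_\theta(Z^*>t)\le e^{-ct}+ne^{-ct^2}$. Hence $Z^*/T$ has bounded moments of all orders, which is trivial when $\tau<\infty$. The same is then true of $B_1/I_1$, because $B_1\le Z^*(L+\beta Z^*)$.

Now (3.6) has the form $\sum_j\alpha^jc_j(z)e^{-\alpha B_1}$, with $c_j\ge0$ free of $\alpha$. Regard the summand as the joint density of $Z$ and an integer $W$. Then

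$$\partial\log p_\theta/\partial\log\alpha=E_\theta(W-\alpha B_1\mid Z).$$

The summand is also a probability density when $\alpha$ is replaced by $\alpha e^x$, so $E_\theta\exp\{xW-(e^x-1)\alpha B_1\}=1$. Taking $x=\pm I_1^{-1/2}$ and using $\psi(x)\le x^2$ gives

$$E_\theta\exp\{|W-\alpha B_1|/\sqrt{I_1}-\alpha B_1/I_1\}\le2.$$

This proves (3.5) for $u_1$. The proof for $u_3$ is the same, with $B_2\le\log(1+\delta n)$.

For fixed $z$, the conditional density of the data depends on $Y_1$ only through its restriction to $[0,z^*]$. As $\beta$ varies, the laws of this restriction form an exponential family with likelihood proportional to $\beta^{-\alpha z^*}e^{-Y_1[0,z^*]/\beta}$. Therefore

$$\partial\log p_\theta/\partial\log\beta=E_\theta(M(Z^*)\mid Z),\qquad M(t)=Y_1[0,t]/\beta-\alpha t.$$

Doob's inequality gives $E_\theta\sup_{t\le jT}|M(t)|^{2k}\le C(jT)^k$. By the Cauchy–Schwarz inequality,

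$$E_\theta|M(Z^*)|^k\le C\sum_{j\ge1}(jT)^{k/2}P_\theta(Z^*>(j-1)T)^{1/2}\le CT^{k/2}.$$

Similarly, $\partial\log p_\theta/\partial\log\delta=E_\theta(h(0)/\delta-\lambda\mid Z)$, which has bounded moments. This completes the proof of (3.5).

The second bound is

$$E_0R(u)^{1/2}\le Ce^{-c|u|^2}+Ce^{-c\sqrt L},\qquad u\in U.\tag{3.7}$$

Let $\kappa\le\frac12$ and $t=(2\kappa L/m)^{1/2}$. Since $H(T_\kappa)\le tY_1[0,t]+Y_2[0,1]$, the event $G_\kappa$ can fail only if $Y_2[0,1]>L/8$ or $Y_1[0,t]>mt/(16\kappa)$. The first has probability at most $Ce^{-cL}$, and the second at most $2^{\alpha t}e^{-mt/(32\kappa\beta)}$. Hence $\kappa$ can be fixed so small that $P_\theta(G_\kappa^c)\le Ce^{-c\sqrt L}$ throughout $\Theta$.

Let $B=\{\hat\Lambda_\kappa>1\}$. Both $P_0(\Lambda_\kappa>\frac14)$ and $P_\theta(\Lambda_\kappa\le4)$ are at most $2E_0\Lambda_\kappa^{1/2}$. By Theorem 2.1 and (2.6), both $P_0(B)$ and $P_\theta(B^c)$ are therefore at most $2e^{-c|u|^2}+Ce^{-c\sqrt L}$. Since $E_0R^{1/2}\le P_0(B)^{1/2}+P_\theta(B^c)^{1/2}$, (3.7) follows.

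Now divide $U$ into $O(L^{3/2})$ boxes $V$ with sides between $c$ and 1. Let $[f]_V$ denote the Hölder seminorm of exponent $\frac15$ on $V$. Morrey's inequality in four dimensions, applied to $R^{1/10}$, gives

$$\sup_VR^{1/2}+[R^{1/10}]_V^5\le C\int_VR^{1/2}(1+|\nabla\log R|^5)\,du.$$

By Hölder's inequality,

$$E_0R^{1/2}|\nabla\log R|^5\le(E_\theta|\nabla\log R|^{20})^{1/4}(E_0R^{1/2})^{1/2}.$$

It follows from (3.5) and (3.7) that

$$E_0\Big\{\sup_VR^{1/2}+[R^{1/10}]_V^5\Big\}\le C\sup_Ve^{-c|u|^2}+Ce^{-c\sqrt L}.\tag{3.8}$$

Thus $R$ is bounded and equicontinuous in probability on bounded sets. So is $R^*$, by (3.4), and hence (3.2) holds uniformly on bounded sets. Summing (3.8) over the boxes that meet $\{|u|>M\}$ shows that the supremum and the integral of $R$ over that set tend to zero in probability as $n\to\infty$ and then $M\to\infty$. By (3.4), the same holds for $R^*$.

**Theorem 3.1.** *Let $\sigma=0$ and $1\le\tau\le\infty$. Then, in $P_0$-probability,*

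$$\sup_U|R-R^*|\to0\qquad\text{and}\qquad\int_U|R-R^*|\,du\to0.$$

Theorem 3.1 can be applied directly to estimation. Let $[x]$ denote the point nearest to $x$ in the permitted range of the parameter concerned. The maximizer of (3.1) over $\Theta$ is

$$\theta^*=\big([N_1/A],\ [Y_1[0,T]/(\alpha_0T)],\ [2N_2/L],\ [h(0)/\lambda_0]\big).$$

The Hessian of $\log R^*$ is diagonal, with entries that are negative and bounded away from zero in probability, uniformly on $U$. Also $\max R^*\ge1$. Hence any maximizer $\hat\theta$ of $p_\theta(Z)$ over $\Theta$ has local coordinates $\hat u=u^*+o_P(1)$.

By (3.3), the model is locally asymptotically normal in those coordinates for which $I_i\to\infty$, with central sequence $\xi_i$ and identity information matrix. In those coordinates $u_i^*=\xi_i+o_P(1)$, which is efficiency in the sense of Hájek and Le Cam (van der Vaart (1998, Chapter 8)). On the other hand, a change of $\delta$ replaces the law of $Y_2$ by an equivalent law, so no estimator of $\delta$ is consistent. The same is true of $\beta$ and the restriction of $Y_1$ to $[0,\tau]$ when $\tau<\infty$. Finally, $\int_UR^*du$ is bounded away from zero in probability, by (3.4), so Theorem 3.1 carries over to posterior distributions.

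**Theorem 3.2.** *Let $\sigma=0$, and let $\hat\theta$ maximize the likelihood (3.6) over $\Theta$.*

*(i) If $\tau=\infty$, then*

$$\Big(\sqrt{I_1}\log\frac{\hat\alpha}{\alpha_0},\ \sqrt{I_2}\log\frac{\hat\beta}{\beta_0},\ \sqrt{I_3}\log\frac{\hat\lambda}{\lambda_0}\Big)$$

*converges in law to a standard normal vector, where*

$$I_1=\tfrac13(2\alpha_0/\beta_0)^{1/2}L^{3/2},\qquad I_2=(2\alpha_0/\beta_0)^{1/2}L^{1/2},\qquad I_3=\tfrac12\lambda_0L.$$

*These three estimates are efficient.*

*(ii) If $1\le\tau<\infty$, then the same holds for $(\hat\alpha,\hat\lambda)$, with $I_1\sim\frac12\alpha_0\tau L$. In this case $\hat\beta\to[Y_1[0,\tau]/(\alpha_0\tau)]$ in probability, and no estimator of $\beta$ is consistent.*

*(iii) In both cases $\hat\delta\to[h(0)/\lambda_0]$ in probability, and no estimator of $\delta$ is consistent.*

*(iv) If $\theta$ has a positive continuous prior density on $\Theta$, then the total variation distance between its posterior and the posterior computed from (3.1) tends to zero in probability.*

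**Example.** Let $\alpha_0=\beta_0=\lambda_0=1$, and suppose that $10^6$ devices are all run to failure. Then $I_1=24.2$, $I_2=5.3$ and $I_3=6.9$. The asymptotic standard errors of $\log\hat\alpha$, $\log\hat\beta$ and $\log\hat\lambda$ are $0.20$, $0.44$ and $0.38$. To first order, halving the last of these would require $10^{24}$ devices.

## 4. Generalized gamma processes

When $\sigma>0$, the atoms at the limit of resolution are too crowded to be recovered one by one, and a different argument is needed. In this section $1\le\tau<\infty$, and $\theta=(\sigma,\alpha,\lambda,\beta,\delta)$ ranges over a compact box $\Theta\subset(0,1)\times(0,\infty)^4$. All constants can be chosen uniformly for $\theta_0$ in a compact subset of the interior of $\Theta$. Put

$$K=\lceil n^{\sigma_0/(2+\sigma_0)}\rceil,\qquad\varepsilon=K^{-1/\sigma_0},\qquad\bar\alpha=\alpha\varepsilon^{\sigma_0-\sigma},\qquad\bar\lambda=\lambda\varepsilon^{\sigma_0-\sigma},$$

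so that $n\varepsilon^2\asymp K$. The local coordinates are now

$$u=\Big(\sqrt K(\sigma-\sigma_0),\ \sqrt K\log\frac{\bar\alpha}{\alpha_0},\ \sqrt K\log\frac{\bar\lambda}{\lambda_0},\ \log\frac\beta{\beta_0},\ \log\frac\delta{\delta_0}\Big).$$

It is shown first that values of $\theta$ with $|u|$ small cannot be distinguished from $\theta_0$. The idea is to transport the small atoms of one process onto those of the other, and to use atoms of moderate size to cancel the accumulated discrepancy.

Let $|u|\le\zeta\le1$ and $\eta=\zeta K^{-1/2}$. The constants below do not depend on $\zeta$, although the size required of $n$ may. If masses are measured in units of $\varepsilon$, then the Lévy density of $Y_1$ is

$$\nu(x)=K\bar\alpha\,x^{-1-\sigma}e^{-\varepsilon x/\beta},\qquad\text{and}\qquad\int_x^\infty\nu=K\bar\alpha x^{-\sigma}/\sigma+O(1)$$

uniformly in $x>0$. Define the increasing map $\phi$ by $\int_{\phi(x)}^\infty\nu=\int_x^\infty\nu_0$, so that $\phi$ carries $\nu_0$ to $\nu$. Since $1/K\le\eta$ for large $n$, it satisfies $\log\phi(x)=(\sigma_0/\sigma)\log x+O(\eta)$ for $x\le4$. Hence, with $p=(1+\sigma_0)/2$,

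$$|\phi(x)-x|\le C\eta x^p,\qquad0<x\le4.\tag{4.1}$$

Let $\chi$ equal 0 on $[0,1]$ and 1 on $[2,\infty)$, and be linear in between. Put $\chi_1=\chi\circ\phi^{-1}$. Let $f$ be a probability density supported on $[3,4]$ whose square root is Lipschitz on the real line. Choose $c_0>0$ so that $c_0Kf\le\frac12(\nu\wedge\nu_0)$, and write

$$\nu_0=(1-\chi^2)\nu_0+c_0Kf+w_0,\qquad\nu=(1-\chi_1^2)\nu+c_0Kf+w.\tag{4.2}$$

The three terms give independent Poisson processes, which will be coupled in turn.

By (4.1), $|\chi_1-\chi|\le C\eta$, and the two functions agree outside $[\frac12,3]$. Also $|\log(\nu/\nu_0)|\le\eta(1+|\log x|)+C\zeta\varepsilon x$. Since $(\sqrt\nu-\sqrt{\nu_0})^2\le(\nu+\nu_0)\log^2(\nu/\nu_0)$,

$$\int(\sqrt w-\sqrt{w_0})^2\le C\eta^2K+C\int_{1/2}^\infty(\sqrt\nu-\sqrt{\nu_0})^2\le C\zeta^2.$$

The third parts can therefore be made to coincide on $[0,\tau]$ except with probability $C\zeta$.

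If $(x_j,t_j)$ are the atoms of the first part under $\theta_0$, use $(\phi(x_j),t_j)$ under $\theta$. Let $d(s,t]=\sum_{s<t_j\le t}(\phi(x_j)-x_j)$. By (4.1), and because $p>\sigma_0$,

$$E\,d(s,t]^2\le C\eta^2\{K(t-s)+K^2(t-s)^2\}.\tag{4.3}$$

Give the second parts the same locations $s_1<s_2<\cdots$, which form a Poisson process of rate $c_0K$. Put $s_0=0$ and $d_k=d(s_{k-1},s_k]$. By (4.3), $E\sum_{s_k\le\tau}d_k^2\le C\eta^2K=C\zeta^2$.

The masses at these locations, $J_k$ under $\theta_0$ and $J_k'$ under $\theta$, must each form an independent sample from $f$. The squared Hellinger distance between $f$ and its shift by $d$ is at most $Cd^2$. Conditionally on the first parts and the $s_k$, take a maximal coupling of $(J_k')$ and $(J_k-d_k)$, $s_k\le\tau$. It fails with overall probability at most $C\zeta$.

When both couplings succeed, the two values of $Y_1[0,t]$ differ by exactly $\varepsilon\,d(s(t),t]$, where $s(t)$ is the last $s_k\le t$. By (4.3), this quantity has second moment at most $C\varepsilon^2\eta^2$.

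Carry out the same construction for $Y_2$, with time running backward from 1. This gives failure rates $h$ and $h'$, with the laws prescribed by $\theta_0$ and $\theta$, and an event $G$ of probability at least $1-C\zeta$, such that

$$E\Big[1_G\,n\int_0^\tau(h-h')^2dt\Big]\le Cn\varepsilon^2\eta^2\le C\zeta^2.$$

Now apply (2.1) on $G\cap\{\inf h\ge\zeta\}$, and recall that $\inf h>0$ a.s.

**Theorem 4.1.** *For $0<\zeta\le1$,*

$$\limsup_n\ \sup_{|u|\le\zeta}\|P_\theta(Z\in\cdot)-P_0(Z\in\cdot)\|\le C\sqrt\zeta+P_0(\inf h<\zeta),$$

*and the right side tends to zero with $\zeta$.*

It remains to distinguish values of $\theta$ for which $|u|$ is large. Characteristic functions of locally averaged increments were used for noisy Lévy models by Bull (2014). In a life test they can be estimated by a product of Kaplan–Meier type.

Divide $[0,1]$ into $K$ equal cells. Let $g_j$ equal $-2K/\varepsilon$ on the left half of cell $j$, $2K/\varepsilon$ on its right half, and zero elsewhere. Let $\omega_j$ be the tent function of height one on that cell. Then the variables

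$$U_j=\int g_jh\,dt=\varepsilon^{-1}\int\omega_j\,d(Y_1-Y_2)$$

are i.i.d. The logarithm of $\varphi_\theta(y)=E_\theta e^{iyU_j}$, for $y>0$, is

$$\frac{\Gamma(-\sigma)}K\int_0^1\big\{\alpha[(\beta^{-1}-iys/\varepsilon)^\sigma-\beta^{-\sigma}]+\lambda[(\delta^{-1}+iys/\varepsilon)^\sigma-\delta^{-\sigma}]\big\}\,ds.$$

Since $|(b+z)^\sigma-z^\sigma|\le b^\sigma$ for $b>0$ and imaginary $z$, it follows that, uniformly on $\Theta$,

$$\varphi_\theta(y)=e^{\Psi_\theta(y)}+O(1/K),\qquad\Psi_\theta(y)=\frac{\Gamma(-\sigma)}{1+\sigma}\,y^\sigma\big(\bar\alpha e^{-i\pi\sigma/2}+\bar\lambda e^{i\pi\sigma/2}\big).\tag{4.4}$$

Two values of $y$ suffice to locate $(\sigma,\bar\alpha,\bar\lambda)$. There is a constant $C_1\ge1$ with $|\Psi_\theta|\le C_1|\operatorname{Re}\Psi_\theta|$. Fix $y_1$ and $y_2=2y_1$ so small that $|\Psi_0(y_2)|\le1/(2C_1)$, and put $\Delta=\max_k|e^{\Psi_\theta(y_k)}-e^{\Psi_0(y_k)}|$. If $\Delta$ is below a small constant, then $|\operatorname{Re}\Psi_\theta(y_k)|\le1/C_1$. Hence $|\Psi_\theta(y_k)|\le1$, and so $|\Psi_\theta(y_k)-\Psi_0(y_k)|\le C\Delta$.

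Now $2^\sigma=|\Psi_\theta(y_2)/\Psi_\theta(y_1)|$, and the real and imaginary parts of $\Psi_\theta(y_1)$ then determine $\bar\alpha\pm\bar\lambda$. Thus $(\sigma,\log\bar\alpha,\log\bar\lambda)$ is a smooth function of $(\Psi_\theta(y_1),\Psi_\theta(y_2))$ near the true value. Since $u_4$ and $u_5$ are bounded, (4.4) gives

$$\max_k|\varphi_\theta(y_k)-\varphi_0(y_k)|\ge c\,(1\wedge|u|K^{-1/2})\qquad\text{for }|u|\ge C.\tag{4.5}$$

To estimate $\varphi_\theta(y)$ at $y=y_1,y_2$, set

$$\hat\varphi(y)=\frac1K\sum_{j=1}^K\ \prod_{X_l\text{ in cell }j}\Big(1+\frac{iy\,g_j(X_l)}{r(X_l)}\Big).$$

For $M\ge1$, let $B_M$ be the event that $r(1)\ge n/M$ and that no cell contains more than $Mn/K$ failures. If $\sup_{[0,1]}h\le M/2$ and $e^{-H(1)}\ge2/M$, then Chebyshev's inequality bounds the conditional probability of $B_M^c$ by $C_MK^2/n$, which tends to zero. Hence $\limsup_nP_0(B_M^c)\to0$ as $M\to\infty$.

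Let $\bar g_j(t)$ equal $g_j(t)$ if $r(t)\ge n/M$ and at most $Mn/K$ failures have occurred in cell $j$ before $t$, and let it be zero otherwise. Given $h$, the process that counts failures has intensity $rh$, and $\bar g_j/r$ is predictable. Therefore

$$\mathcal E_j=\prod_l\Big(1+\frac{iy\,\bar g_j(X_l)}{r(X_l)}\Big)\exp\Big\{-iy\int\bar g_jh\,dt\Big\}$$

is the terminal value of an exponential local martingale that starts from 1 at the beginning of cell $j$ (see Andersen et al. (1993, Chapter II)). Its squared modulus never exceeds

$$\exp\{(Mn/K+1)(2yKM/(\varepsilon n))^2\}\le e^{CM^3},$$

whatever $h$ may be. Given $h$, the variables $e^{iyU_j}(\mathcal E_j-1)$ are thus bounded martingale differences. On $B_M$, their average equals $\hat\varphi(y)-K^{-1}\sum_je^{iyU_j}$. Azuma's inequality for this average and Hoeffding's inequality for the $e^{iyU_j}$ give

$$P_\theta(B_M,\ |\hat\varphi(y)-\varphi_\theta(y)|>x)\le8e^{-c_MKx^2},\qquad\theta\in\Theta,\ x>0.\tag{4.6}$$

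The posterior can now be bounded by the usual method of tests (Ghosal and van der Vaart (2017, Chapter 8)). Suppose that $\theta$ has a prior density bounded away from zero and infinity on $\Theta$. The map from $(\sigma,\log\alpha,\log\lambda,\log\beta,\log\delta)$ to $u$ has constant Jacobian $K^{3/2}$. With $R$ as before, and with integrals restricted to the image of $\Theta$, the posterior probability of $\{|u|>M_n\}$ is at most

$$C\int_{|u|>M_n}R\,du\Big/\int_{|u|\le\zeta}R\,du.$$

Fix $\epsilon>0$, and let $M_n\to\infty$. By Theorem 4.1 and Markov's inequality, $\zeta$ can be chosen so that the denominator exceeds half the volume of the ball $\{|u|\le\zeta\}$ with probability at least $1-\epsilon$, for large $n$. By (4.6), $M$ and then $M'$ can be chosen so that the event

$$B=B_M\cap\big\{\max_k|\hat\varphi(y_k)-\varphi_0(y_k)|\le M'K^{-1/2}\big\}$$

has $P_0(B)\ge1-\epsilon$ for large $n$. The image of $\Theta$ has volume $O(K^{3/2})$, so (4.5) and (4.6) give

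$$E_0\,1_B\int_{|u|>M_n}R\,du=\int_{|u|>M_n}P_\theta(B)\,du\le C\int_{|u|>M_n}e^{-c(K\wedge|u|^2)}\,du\to0.$$

The posterior probability therefore tends to zero. To return to the original parameters, note that $\log(1/\varepsilon)\asymp\log n$ and

$$\log\frac\alpha{\alpha_0}=\frac{u_2-u_1\log(1/\varepsilon)}{\sqrt K},\qquad\log\frac\lambda{\lambda_0}=\frac{u_3-u_1\log(1/\varepsilon)}{\sqrt K}.$$

For the lower bounds, choose $\zeta$ so that the right side in Theorem 4.1 is below $\frac12$. Compare $u=0$ with $u=(\zeta,0,0,0,0)$ for $\sigma$, $\alpha$ and $\lambda$, and with $u=(0,\zeta,0,0,0)$ for $\alpha/\lambda$. At one of the two points, any estimator errs by at least half the difference with probability at least $\frac14$.

**Theorem 4.2.** *Let $0<\sigma_0<1$ and $1\le\tau<\infty$, and put $\rho_n=n^{-\sigma_0/(4+2\sigma_0)}$.*

*(i) If $\theta$ has a prior density bounded away from zero and infinity on $\Theta$, then its posterior contracts at the rate $\rho_n$ for $\sigma$ and $\alpha/\lambda$, and at the rate $\rho_n\log n$ for $\alpha$ and $\lambda$. This holds uniformly for $\theta_0$ in compact subsets of the interior of $\Theta$, and the posterior medians attain the same rates.*

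*(ii) There is a $c>0$ such that, for large $n$, every estimator of one of these four quantities errs by at least $c$ times the stated rate, with probability at least $\frac14$, at some $\theta$ with $|u|\le1$.*

The extra logarithm for $\alpha$ and $\lambda$ is familiar from directly observed stable processes with unknown index (Aït-Sahalia and Jacod (2008)). The rate $\rho_n$ is slower than the Pitman–Yor rate $n^{-\sigma/2}$, and at the formal value $\sigma=2$ it becomes the rate $n^{-1/4}$ of Gloter and Jacod. In contrast to Section 3, only the rates have been found here. The limiting form of the likelihood for $\sigma>0$ remains to be determined.
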